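# Rudin Extensions beyond Second Order, and Non-Gaussian Random Fields on Balls cross Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Rudin, a continuous isotropic covariance on a ball of $\mathbb R^d$ extends to the whole space. Porcu, Feng, Emery and Peron have proved analogues on balls cross time. Such theorems concern only the first two moments of a random field.

We determine how many moments can be extended from a ball, for every $d\ge2$ and for fields that are stationary and isotropic in the strict sense. There is a bounded field whose moments up to order three have no stationary extension to any larger ball. Yet, if the third absolute moment is finite, the moments up to order three always extend from any smaller concentric ball to $\mathbb R^d$. At order four even this fails: there is a bounded smooth field whose moments extend to $\mathbb R^d$ from no ball, however small.

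Both counterexamples carry over to balls cross linear or circular time, under the hypotheses of the known extension theorems for covariances.

## 1 Introduction

### 1.1 Extension of Covariances

Krein (1940) proved that continuous positive definite functions extend from an interval to the line. The analogue for rectangles is false (Calderón and Pepinsky, 1952; Rudin, 1963), but radial functions do extend from balls (Rudin, 1970). Gneiting (1999) combined the last result with Matheron's (1973) Turning Bands to study correlation models on balls. Radial functions on other domains are treated by Lu (2025).

Porcu et al. (2023) added a second factor. They showed that a continuous multiradial correlation function on a ball cross $\mathbb S^{d'}$ extends to $\mathbb R^d\times\mathbb S^{d'}$. The same holds with $\mathbb R^{d'}$ in place of the sphere, under integrability in the second variable. Thus a Gaussian model of this kind, specified on a ball, is always the restriction of a global model.

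### 1.2 Non-Gaussian Fields

Non-Gaussian fields are commonly described by their three-point and four-point functions; see Terdik and Nádai (2017) for the isotropic three-point function. It is natural to ask whether an extension can preserve these as well.

In dimension one it can. Parthasarathy and Varadhan (1964) proved that a stochastically continuous, strictly stationary process on an interval extends to the line. On $\mathbb Z^d$, $d\ge2$, locally translation invariant laws need not extend; see Goldstein et al. (2017) and the references there. The lattice examples are not isotropic, and without isotropy extension already fails for covariances.

For full laws, isotropy does not remove every obstruction. A single uniform point in a ball is a locally invariant point process, and a stationary extension would give a ball packing of density one. This argument uses the positivity of a point process. It does not exclude a real-valued field with the same first few moments, and we know of no earlier result on that question.

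### 1.3 Our Contribution

Let $d\ge2$, and let $Z$ be strictly isotropic on a ball, in the sense of Section 2.1, with a finite absolute moment of order $k$. We ask whether a stationary field on $\mathbb R^d$ has the same moments as $Z$ up to order $k$.

| Order | Agreement on the whole ball | Agreement on a smaller concentric ball |
|---|---|---|
| $k=2$ | always possible (Rudin) | always possible (Rudin) |
| $k=3$ | may be impossible (Theorem 4) | always possible (Theorem 5) |
| $k\ge4$ | may be impossible | may be impossible for every radius (Theorem 7) |

The positive result produces a strictly isotropic extension. The negative results exclude even extensions that are anisotropic and stationary only in their moments. They also show that the theorems of Porcu et al. (2023) cannot be improved by a single order when $d\ge2$.

Section 2 collects definitions and classical tools. Sections 3 and 4 treat orders three and four. Section 5 transfers the counterexamples to balls cross time.

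## 2 Background and Notation

### 2.1 Classes of Random Fields

Let $B(r)$ be the open ball of radius $r$ about the origin of $\mathbb R^d$, and let $\mathbb B_d=B(1/2)$. All fields are real-valued. Let $Z$ be a field on a set $U$ that is either a ball $B(r)$ or $\mathbb R^d$.

We call $Z$ *strictly isotropic* if it is continuous in probability and
$$(Z(\gamma x_1),\dots,Z(\gamma x_n))\overset{\rm law}{=}(Z(x_1),\dots,Z(x_n))$$
whenever $\gamma$ is a Euclidean isometry and all $x_i$ and $\gamma x_i$ lie in $U$.

We call $Z$ *$k$-stationary* if it is continuous as a map from $U$ to $L^k(\mathbb P)$ and its moments $\mathbb E[Z(x_1)\cdots Z(x_n)]$, $n\le k$, are unchanged by translations that keep the points in $U$. By uniform integrability, a strictly isotropic field with $\mathbb E|Z(0)|^k<\infty$ is $k$-stationary.

Two fields *agree to order $k$* on a set if all these moments coincide there. We write $\langle Z,\psi\rangle=\int Z(x)\psi(x)\,dx$.

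### 2.2 Radial Fourier Transforms

We use $\widehat f(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$ and $D=-i\nabla$. Let $\sigma$ be the uniform probability on $\mathbb S^{d-1}$. Schoenberg's kernel $\Omega_d(s)=\Gamma(d/2)(2/s)^{d/2-1}J_{d/2-1}(s)$ satisfies $\Omega_d(\|x\|)=\int e^{i\theta\cdot x}d\sigma(\theta)$. For $d\ge2$ it tends to zero at infinity.

Fix a smooth radial probability density $\chi$ with compact support in $\mathbb B_d$, and put $\chi_\delta=\delta^{-d}\chi(\cdot/\delta)$. We use the Paley–Wiener–Schwartz theorem in the following form.

**(PW)** If $F$ is an even entire function with $|F(z)|\le c(1+|z|)^qe^{a|\operatorname{Im}z|}$, then $F(\|\xi\|)$ is the Fourier transform of a radial distribution supported in the closure of $B(a)$.

### 2.3 Rudin's Theorem and Krein's Alternative

**Theorem 1** (Rudin, 1970). *Let $C$ be continuous and radial on $B(2r)$, and let the kernel $C(x-y)$ be positive definite on $B(r)$. Then there is a finite, positive, rotation invariant measure $\mu$ such that $C(x)=\int e^{i\xi\cdot x}d\mu(\xi)$ on $B(2r)$.*

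The measure $\mu$ is the image of $\nu\otimes\sigma$ under $(s,\theta)\mapsto s\theta$, for a symmetric measure $\nu$ on $\mathbb R$. This is the spectral form of the Turning Bands operator.

Let $\mathcal E_r$ be the linear span of the functions $s\mapsto e^{its}$, $|t|\le r$. The next statement is a form of Krein's alternative (see Dym and McKean, 1976). We include a proof of the version we need.

**Theorem 2.** *Let $\nu$ be a finite positive measure on $\mathbb R$. If $\mathcal E_r$ is not dense in $L^2(\nu)$, then for each $M>0$ there is $K_M$ such that*
$$\sup_{|s|\le M}|f(s)|^2\le K_M\int|f|^2d\nu,\qquad f\in\mathcal E_r .$$

*Proof.* Take $h$ of norm one in $L^2(\nu)$ with $\int fh\,d\nu=0$ for all $f\in\mathcal E_r$. Put $c(z)=\int h(s)(s-z)^{-1}d\nu(s)$. Replacing $h$ by $\bar h$ if necessary, we may assume that $c\not\equiv0$ in the upper half-plane. Since $c$ is bounded for $\operatorname{Im}z\ge1$, the function $\log|c(x+i)|/(1+x^2)$ is integrable.

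The identity
$$\frac{e^{its}-e^{itz}}{s-z}=i\int_0^te^{i\tau s}e^{i(t-\tau)z}d\tau$$
gives $f(z)c(z)=\int f(s)h(s)(s-z)^{-1}d\nu(s)$. Hence $|f(x+i)c(x+i)|\le\|f\|_{L^2(\nu)}$. As $e^{-irz}f(z)$ is bounded for $\operatorname{Im}z\le1$, Poisson's inequality in that half-plane yields
$$\log|f(s)|\le r+\log\|f\|_{L^2(\nu)}+\frac1\pi\int\frac{\big|\log|c(x+i)|\big|}{1+(x-s)^2}\,dx .$$
The last term is locally bounded in $s$. ∎

## 3 The Extension Problem at Order Three

Put $\rho=1/\operatorname{vol}B(1)$. Let $j_1<j_2<\cdots$ be the positive zeros of $J_{d/2}$, and set
$$\kappa=j_1,\qquad H(x)=\Omega_d(\kappa\|x\|).$$
The first counterexample rests on a factorization of the indicator of a ball.

**Theorem 3.** *Let $d\ge2$ and $\ell\in\mathbb N$. There are real radial distributions $g,w,v$, supported in the closure of $\mathbb B_d$, with $g\in C^\ell(\mathbb R^d)$ and the following properties.*

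*(a) $g*w=\rho1_{B(1)}$. Moreover, there are real radial $w_t\in C_c^\infty(\mathbb B_d)$ such that, as $t\uparrow1$, $g*w_t\to\rho1_{B(1)}$ in $L^2$, and $w_t*\psi\to w*\psi$ uniformly for every $\psi\in C_c^\infty(\mathbb R^d)$.*

*(b) $(\Delta+\kappa^2)v=-\Delta w$, and $g*v$ is a nonzero multiple of $H$ on $B(1)$.*

*Proof.* We first show that if $a_n>0$ and $a_n=2\pi(n+b)+O(1/n)$, with $b\ge-1/2$, then
$$\Big|\prod_{n\ge1}(1-z^2/a_n^2)\Big|\le c(1+|z|)^{-1-2b}e^{|\operatorname{Im}z|/2}.\tag{1}$$
For $a_n^0=2\pi(n+b)$ and $z=2\pi\zeta$, the product equals
$$\frac{\Gamma(1+b)^2}{\Gamma(1+b+\zeta)\Gamma(1+b-\zeta)},$$
and (1) follows from the reflection and Stirling formulas. In general, the ratio of the two products is a constant times
$$\prod_n\Big(1+\frac{a_n^2-(a_n^0)^2}{(a_n^0)^2-z^2}\Big).$$
The numerators are bounded, so the ratio is bounded outside the unit discs about the points $\pm a_n^0$. The maximum principle gives (1) inside these discs.

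(a) The Fourier transform of $\rho1_{B(1)}$ is $\Omega_{d+2}(\|\xi\|)$. We have (Watson, 1944, Chapter XV)
$$\Omega_{d+2}(z)=\prod_{n\ge1}(1-z^2/j_n^2),\qquad j_n=\pi\Big(n+\frac{d-1}4\Big)+O(1/n).$$
Choose an integer $N$ with $q:=2N-(d-1)/4\ge d+\ell$, and put
$$G(z)=\prod_{n>N}(1-z^2/j_{2n}^2),\qquad W=\Omega_{d+2}/G .$$
Apply (1) to $a_n=j_{2(n+N)}$ and to $a_n=j_{2n-1}$. This gives
$$|G(z)|\le c(1+|z|)^{-q-(d+1)/2}e^{|\operatorname{Im}z|/2},\qquad|W(z)|\le c(1+|z|)^{q}e^{|\operatorname{Im}z|/2}.$$
Define $\widehat g=G(\|\cdot\|)$ and $\widehat w=W(\|\cdot\|)$. The supports are as stated by (PW), and $g\in C^\ell$ by the decay of $G$.

For $0<t<1$ put $\widehat w_t(\xi)=W(t\|\xi\|)\widehat\chi((1-t)\xi)$. Then $w_t\in C_c^\infty(\mathbb B_d)$, and $|\widehat w_t(\xi)|\le c(1+\|\xi\|)^q$ uniformly in $t$. Since $(1+\|\xi\|)^{-(d+1)/2}$ is square integrable, both limits follow by dominated convergence.

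(b) As $W(\kappa)=0$, we can define $v$ by (PW) from $z^2W(z)/(\kappa^2-z^2)$. The differential equation is immediate. The transform of $g*v$ is nonzero and square integrable. So $g*v$ is a nonzero $L^2$ function that vanishes outside $B(1)$. In $B(1)$ it is a radial solution of $(\Delta+\kappa^2)f=0$, hence a multiple of $H$. ∎

The counterexample is a single copy of $g$, placed at random.

**Theorem 4.** *Let $d\ge2$, let $g$ be as in Theorem 3, and let $X$ be uniform on $B(1)$. The field*
$$Z(x)=g(x-X),\qquad x\in\mathbb B_d,$$
*is bounded, strictly isotropic and of class $C^\ell$. For no $R>1/2$ does a $3$-stationary field on $B(R)$ agree with $Z$ to order three on $\mathbb B_d$.*

*Proof.* If $x\in\mathbb B_d$ and $p\notin B(1)$, then $g(x-p)=0$. So, for bounded Borel $f$ with $f(0)=0$,
$$\mathbb Ef(Z(x_1),\dots,Z(x_n))=\rho\int_{\mathbb R^d}f(g(x_1-p),\dots,g(x_n-p))\,dp.\tag{2}$$
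The right side is invariant under isometries, which proves strict isotropy.

Suppose that $\widetilde Z$ is $3$-stationary on $B(R)$, where $R=1/2+\varepsilon$, and agrees with $Z$ to order three on $\mathbb B_d$.

*Step 1: the first two moments force a linear relation.* We have $\langle Z,w_t\rangle=(g*w_t)(X)$, so $\mathbb E(\langle Z,w_t\rangle-\rho)^2\to0$. This quantity depends only on moments of order at most two. It therefore equals $\mathbb E(\langle\widetilde Z,w_t(\cdot-x)\rangle-\rho)^2$ for every $x\in B(\varepsilon)$. Integrating $\langle\widetilde Z,w_t(\cdot-x)\rangle$ against $\psi(x)$ and letting $t\uparrow1$, we get
$$\langle\widetilde Z,w*\psi\rangle=\rho\int\psi\quad\text{a.s.},\qquad\psi\in C_c^\infty(B(\varepsilon)).\tag{3}$$

Note that $H*\chi_\delta=\widehat\chi(\delta\kappa e_1)H$. Fix $0<\delta<\min(\varepsilon/5,1/6)$ for which this factor is nonzero. By Theorem 3(b), a suitable multiple $u$ of $v*\chi_\delta$ satisfies
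$$u\in C_c^\infty(B(1/2+\delta)),\qquad g*u=H\ \text{ on }B(1-\delta).\tag{4}$$
Put $Y(y)=\langle\widetilde Z,u(\cdot-y)\rangle$ for $\|y\|<\varepsilon-\delta$. The function $(\Delta+\kappa^2)u$ is a multiple of $w*\Delta\chi_\delta$, and $\int\Delta\chi_\delta=0$. Thus (3) gives
$$(\Delta+\kappa^2)Y=0.\tag{5}$$
We shall use twice that solutions of this Helmholtz equation are real analytic.

*Step 2: continuation in one variable.* By translation invariance, the third moment $m(x,y,z)$ of $\widetilde Z$ defines a continuous function on all triples contained in a ball of radius $R$. For fixed $x,y$, put
$$F(x,y,z)=\int m(x,y,z')u(z'-z)\,dz'$$
on the convex set of $z$ with $\|z-x\|,\|z-y\|<R$. Differentiating $u$ and then translating by $-z$ gives
$$(\Delta_z+\kappa^2)F=\mathbb E\big[\widetilde Z(x-z)\,\widetilde Z(y-z)\,((\Delta+\kappa^2)Y)(0)\big]=0.$$
Hence $F$ is analytic in $z$.

Suppose that $\|z-x\|,\|z-y\|<1/2-\delta$ and $\|z'-z\|<1/2+\delta$. Then $x,y,z'$ lie in an open ball of radius $1/2$, whose centre is obtained by moving $z$ at most $\delta$ towards $z'$. So $m(x,y,z')$ is given by (2), and (4) yields
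$$F(x,y,z)=\rho\int g(x-p)g(y-p)H(z-p)\,dp.\tag{6}$$
Both sides are analytic in $z$. Therefore (6) holds whenever $\|x-y\|<1-2\delta$ and $\|z-x\|,\|z-y\|<R$.

*Step 3: continuation in a second variable.* Fix $x\in B(1/2+\delta)$. For $y\in B(\varepsilon-\delta)$,
$$\mathbb E[\widetilde Z(x)Y(y)Y(0)]=\int F(x,y',0)u(y'-y)\,dy'.$$
If also $\|x-y\|<1/2-3\delta$, then (6) applies under the integral, and (4) gives
$$\mathbb E[\widetilde Z(x)Y(y)Y(0)]=\rho\int g(x-p)H(y-p)H(p)\,dp.$$
Such $y$ form a nonempty open set, because $5\delta<\varepsilon$. The left side is analytic in $y\in B(\varepsilon-\delta)$ by (5), and so is the right side. We may therefore put $y=0$:
$$\mathbb E[\widetilde Z(x)Y(0)^2]=\rho\,(g*H^2)(x),\qquad x\in B(1/2+\delta).\tag{7}$$

*Step 4: the contradiction.* Integrate (7) against $w*\psi$, with $\psi\in C_c^\infty(B(\delta))$. By (3) and Theorem 3(a),
$$\rho\,\mathbb E[Y(0)^2]\int\psi=\rho^2\int(1_{B(1)}*H^2)\,\psi .$$
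So $1_{B(1)}*H^2$ is constant on $B(\delta)$. Being analytic, it is constant on $\mathbb R^d$. But it is positive, and it tends to zero at infinity because $d\ge2$. ∎

For $d=1$ the last step fails, as it must: then $H(x)=\cos\pi x$, and $1_{B(1)}*H^2$ is indeed constant. Steps 2 and 3 are in the spirit of John's (1955) uniqueness theorem for functions with vanishing spherical means.

### 3.1 Extension from a Smaller Ball

Relation (3) needs the whole of $\mathbb B_d$. We now show that every obstruction of order three disappears when an arbitrarily thin shell is removed. The last step of the proof uses the familiar fact that rare large shots create skewness at little cost in variance.

**Theorem 5.** *Let $d\ge2$, and let $Z$ be strictly isotropic on $\mathbb B_d$ with $\mathbb E|Z(0)|^3<\infty$. For every $0<r<1/2$ there is a strictly isotropic field on $\mathbb R^d$, with a finite third absolute moment, that agrees with $Z$ to order three on $B(r)$.*

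*Proof.* We may assume that $Z$ is centred and jointly measurable. Let $C$ be its covariance, and let $\mu$ and $\nu$ be as in Section 2.3. Write $\mathrm e_x(\xi)=e^{i\xi\cdot x}$.

**Case I: $\mathcal E_r$ is dense in $L^2(\nu)$.** We show that $Z$ itself extends. Fix $r'\in(r,1/2)$, and let $\mathcal V$ be the closed span of $\{\mathrm e_x:x\in B(r')\}$ in $L^2(\mu)$. By mollification and dominated convergence, $\mathcal V$ contains every bounded Fourier transform of a distribution with compact support in $B(r')$.

Let $Q$ be a homogeneous polynomial of degree $n$. Choose $a>0$ such that $r+na<r'$ and $\nu$ has no atom at a nonzero multiple of $\pi/a$. By (PW),
$$Q(\xi)\Big(\frac{\sin a\|\xi\|}{\|\xi\|}\Big)^nf(\|\xi\|)\in\mathcal V$$
for every even $f\in\mathcal E_r$. By density this holds for every even $f\in L^2(\nu)$. Taking $n=0$ gives all radial functions in $L^2(\mu)$. For $n\ge1$, the choice of $a$ shows that $\mathcal V$ contains $Q(\xi/\|\xi\|)f(\|\xi\|)1_{\xi\neq0}$ for all such $f$. These functions together are total, so $\mathcal V=L^2(\mu)$.

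The map $\mathrm e_x\mapsto Z(x)$, $x\in\mathbb B_d$, thus extends to a linear isometry $I:L^2(\mu)\to L^2(\mathbb P)$. Put $\widetilde Z(x)=I(\mathrm e_x)$ for $x\in\mathbb R^d$. This field is real, since $\overline{I(f)}=I(\overline{f(-\,\cdot)})$.

Each isometry $\gamma$ acts on $L^2(\mu)$ by a unitary $\pi_\gamma$ with $\pi_\gamma\mathrm e_x=\mathrm e_{\gamma x}$. If $\|\gamma0\|<1/2-r'$, strict isotropy gives
$$(I(\pi_\gamma f_1),\dots,I(\pi_\gamma f_n))\overset{\rm law}=(I(f_1),\dots,I(f_n))$$
for $f_i$ in the span of $\{\mathrm e_x:x\in B(r')\}$. By density it holds for all $f_i\in L^2(\mu)$. Such $\gamma$ generate the isometry group, so $\widetilde Z$ is strictly isotropic.

**Case II: $\mathcal E_r$ is not dense in $L^2(\nu)$.** Write isometries as $\gamma x=Ox+p$, and let $d\gamma=dO\,dp$, where $dO$ is the Haar probability on $O(d)$. This measure is invariant on both sides. Let $\mathcal S_0$ be the space of real Schwartz functions with compactly supported Fourier transform. It is dense in the real space $L^3(\mathbb R^d)$.

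*Step 1: domination of covariances.* Let $F=\sum_jc_j\mathrm e_{x_j}$ with $x_j\in B(r)$. For each $\theta\in\mathbb S^{d-1}$, the function $s\mapsto F(s\theta)$ lies in $\mathcal E_r$. Applying Theorem 2 and averaging over $\theta$ gives
$$\int_{B(M)}|F|^2d\xi\le K_M\operatorname{vol}B(M)\int|F|^2d\mu .$$
For $u\in\mathcal S_0$, the radial covariance $C_u(x-y)=\int u(\gamma x)u(\gamma y)\,d\gamma$ has a bounded, compactly supported spectral density. Hence there is $K(u)>0$ such that
$$K(u)\,C-C_u\ \text{ is positive definite on }B(r).\tag{8}$$

*Step 2: expansion of the third moment.* For $f_1,f_2,f_3\in L^3(\mathbb R^d)$ put
$$T(f_1,f_2,f_3)(x,y,z)=\int f_1(\gamma x)f_2(\gamma y)f_3(\gamma z)\,d\gamma .$$
By Hölder's inequality, this is bounded by $\prod_i\|f_i\|_3$. We claim that the third moment $m$ of $Z$ satisfies
$$m=\sum_{j\ge1}T(u_j,u_j,u_j)\ \text{ on }B(r)^3,\qquad u_j\in\mathcal S_0,\qquad\sum_j\|u_j\|_3^3<\infty.\tag{9}$$

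Partition $\mathbb R^d$ into the translates of $[0,\delta)^d$ by $\delta\mathbb Z^d$, where $r+2\delta\sqrt d<1/2$. Consider the ordered triples of cubes contained in $\mathbb B_d$, up to simultaneous translation. Let $\mathcal R$ consist of one such triple from each class.

For $x,y,z\in B(r)$ and $p\in[0,\delta)^d$, the cubes containing $x+p$, $y+p$ and $z+p$ lie in $\mathbb B_d$. Exactly one lattice translate of this triple belongs to $\mathcal R$. Therefore
$$\sum_{(Q_1,Q_2,Q_3)\in\mathcal R}\int_{\mathbb R^d}1_{Q_1}(x+p)1_{Q_2}(y+p)1_{Q_3}(z+p)\,dp=\delta^d.$$
Apply this to $Ox,Oy,Oz$, average over $O$, and use the invariance of $m$. We obtain
$$m=\delta^{-d}\sum_{\mathcal R}\mathbb E\,T(1_{Q_1}Z,1_{Q_2}Z,1_{Q_3}Z)\quad\text{on }B(r)^3 .$$

Since $\mathbb E\prod_i\|1_{Q_i}Z\|_3\le\delta^d\,\mathbb E|Z(0)|^3$, the expectation of $1_{Q_1}Z\otimes1_{Q_2}Z\otimes1_{Q_3}Z$ is a Bochner integral in the completed projective tensor cube of $L^3(\mathbb R^d)$. Every element of that space is a series $\sum_ja_j\otimes b_j\otimes c_j$ with $\sum_j\|a_j\|_3\|b_j\|_3\|c_j\|_3<\infty$ (Ryan, 2002, Chapter 2).

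Each factor is in turn a series in $\mathcal S_0$ whose norms sum to at most twice its own. So we may take all factors in $\mathcal S_0$, and rescale them so that $\|a_j\|_3=\|b_j\|_3=\|c_j\|_3$. As $m$ is symmetric, we may also replace each $a\otimes b\otimes c$ by its symmetrization
$$\frac1{48}\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3\,(\epsilon_1a+\epsilon_2b+\epsilon_3c)^{\otimes3}.$$
Real coefficients can be absorbed into cubes, and (9) follows.

*Step 3: the field.* Put $t_j=2^jK(u_j)$. Let $\Pi$ be a Poisson process of pairs $(j,\gamma)$, whose intensity $\Lambda$ equals $t_j^{-3}d\gamma$ on the $j$th copy of the isometry group. Put $f_x(j,\gamma)=t_ju_j(\gamma x)$. By (8) and (9),
$$\int f_x^2\,d\Lambda=\sum_jt_j^{-1}C_{u_j}(0)\le C(0),\qquad\int|f_x|^3d\Lambda=\sum_j\|u_j\|_3^3<\infty .$$
The compensated integral $S(x)=\int f_x\,d(\Pi-\Lambda)$ is therefore defined for all $x\in\mathbb R^d$. It is a centred, strictly isotropic field with continuous covariance $C_S=\sum_jt_j^{-1}C_{u_j}$.

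An infinitely divisible law has a finite third absolute moment if its Lévy measure has one (Sato, 1999, Theorem 25.3). So $\mathbb E|S(0)|^3<\infty$, and differentiating the characteristic function gives
$$\mathbb E[S(x)S(y)S(z)]=\int f_xf_yf_z\,d\Lambda=m(x,y,z),\qquad x,y,z\in B(r).$$

By (8), the continuous radial function $C-C_S=\sum_jt_j^{-1}(K(u_j)C-C_{u_j})$ is positive definite on $B(r)$. Theorem 1 provides a centred, strictly isotropic Gaussian field on $\mathbb R^d$ with this covariance on $B(r)$. Add it to $S$, independently. The sum has covariance $C$ and third moment $m$ on $B(r)$. ∎

## 4 The Extension Problem at Order Four

We now find an obstruction that involves only finitely many derivatives at one point, so that shrinking the ball cannot remove it.

Let $P$ be a polynomial that is nonnegative on $[0,\infty)^2$. For $\theta\in\mathbb S^{d-1}$ put
$$p_\theta(\xi)=P\big((\theta\cdot\xi)^2,\ \|\xi\|^2-(\theta\cdot\xi)^2\big).$$
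If $V$ is a field near the origin with $\mathbb E[V(x)V(y)]=k(x-y)$ and $k$ smooth, put
$$\mathcal Q_\theta(V)=(p_\theta(D)k)(0).$$
When $V$ has this property on all of $\mathbb R^d$, Bochner's theorem shows that $\mathcal Q_\theta(V)$ is the integral of $p_\theta$ against a positive measure. Hence
$$\mathcal Q_\theta(V)\ge0.\tag{10}$$

On a ball, (10) can fail for anisotropic fields. The idea of using a nonnegative polynomial that is not a sum of squares comes from Calderón and Pepinsky (1952) and Rudin (1963).

**Theorem 6.** *Let $d\ge2$. There are a polynomial $P$ as above, with $p_\theta$ of degree eight, and a field $A$ on $\mathbb B_d$ with the following properties.*

*(a) $1\le A\le\sqrt3$, the paths of $A$ are $C^\infty$, and the supremum of each derivative on each compact set has finite moments of all orders.*

*(b) The finite-dimensional laws of $A$ are unchanged by translations within $\mathbb B_d$.*

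*(c) $\mathcal Q_{e_1}(A^2)<0$.*

*Proof.* Let $P_0(s,t)=s(s^2t+st^2-3st+1)$, which is nonnegative on the quadrant by the inequality of arithmetic and geometric means. Put $p(\xi)=P_0(\xi_1^2,\xi_2^2+\dots+\xi_d^2)$.

If $p$ were a sum of squares of polynomials, each of them would be divisible by $\xi_1$. Then $\xi_1^4\xi_2^2+\xi_1^2\xi_2^4-3\xi_1^2\xi_2^2+1$ would be a sum of squares, which is false (Motzkin, 1967).

The sums of squares of degree at most eight form a closed cone, and point evaluations span the dual of the space of polynomials of that degree. By separation, there is a finitely supported real signed measure $\alpha$ with
$$\int p\,d\alpha<0,\qquad\int|f|^2d\alpha\ge0\quad\text{for all polynomials }f\text{ of degree at most four}.$$
As $p$ is even, we may take $\alpha$ even. Let $d\beta=\eta(1+\|\xi\|)^{-d-9}d\xi$, with $\eta>0$ so small that $\int p\,d(\alpha+\beta)<0$.

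We claim that, for some $\varepsilon>0$,
$$\int|\widehat\psi|^2d(\alpha+\beta)\ge0,\qquad\psi\in C_c^\infty(B(\varepsilon)).\tag{11}$$
Otherwise there are $f_n=\widehat\psi_n$, with $\psi_n$ supported in $B(1/n)$, such that $\int|f_n|^2d\beta=1$ and $\int|f_n|^2d\alpha<-1$. A subsequence converges weakly in $L^2(\beta)$, hence as tempered distributions. The limit $f$ has Fourier transform supported at the origin, so it is a polynomial. Its degree is at most four, since $f\in L^2(\beta)$.

Let $\psi_0$ be a Schwartz function whose transform equals one on $B(1)$. Along the subsequence, $f_n=f_n*\psi_0\to f*\psi_0=f$ pointwise. Thus $\int|f|^2d\alpha\le-1$, a contradiction. This proves (11).

For $0<t<\varepsilon$ put
$$\varphi(x)=\int e^{i\varepsilon\xi\cdot x}\,|\widehat\chi(t\xi)|^2\,d(\alpha+\beta)(\xi).$$
This function is real, even and smooth. By (11), the kernel $\varphi(x-y)$ is positive definite on $\mathbb B_d$. Take $P=P_0(\cdot/\varepsilon^2,\cdot/\varepsilon^2)$. For small $t$, dominated convergence gives
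$$(p_{e_1}(D)\varphi)(0)=\int p(\xi)\,|\widehat\chi(t\xi)|^2\,d(\alpha+\beta)<0 .$$

Let $\Xi$ be a centred Gaussian field on $\mathbb B_d$ with covariance $\varphi(x-y)$. By Sobolev's inequality it has a smooth version, whose derivatives have suprema on compact sets with all moments finite. Put $A=(2+\sin\tau\Xi)^{1/2}$, with $\tau>0$. Then (a) and (b) hold, and
$$\mathbb E[A^2(x)A^2(y)]=4+e^{-\tau^2\varphi(0)}\sinh\big(\tau^2\varphi(x-y)\big).$$
The operator $p_{e_1}(D)$ annihilates constants. As $\tau\to0$, all derivatives of $\tau^{-2}\sinh(\tau^2\varphi)$ at the origin tend to those of $\varphi$. So (c) holds for small $\tau$. ∎

A random rotation makes $A$ isotropic, but by Rudin's theorem it also erases the defect in the covariance of $A^2$. To retain the defect, we let $A$ modulate a plane wave. The wave records the rotation, and fourth moments can read it.

**Theorem 7.** *Let $d\ge2$. There is a bounded, strictly isotropic field $Z$ on $\mathbb B_d$, with $C^\infty$ paths, such that for no $0<r\le1/2$ does a $4$-stationary field on $\mathbb R^d$ agree with $Z$ to order four on $B(r)$.*

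*Proof.* Let $A$ and $P$ be as in Theorem 6. Let $\Phi$ be uniform on $[0,2\pi)$ and $\Theta$ be Haar distributed on $O(d)$, with $A,\Phi,\Theta$ independent. For $\lambda\ge1$ put
$$Z_0(x)=A(x)\cos(\lambda x_1+\Phi),\qquad Z(x)=Z_0(\Theta x).$$
The laws of $Z_0$ are unchanged by translations within $\mathbb B_d$. If the points $x_i$ and $Ox_i+b$ lie in $\mathbb B_d$, then so do the points $\Theta Ox_i$, and
$$\big(Z_0(\Theta Ox_i+\Theta b)\big)_i\overset{\rm law}=\big(Z_0(\Theta Ox_i)\big)_i\overset{\rm law}=\big(Z_0(\Theta x_i)\big)_i .$$
Thus $Z$ is strictly isotropic. It is bounded, has smooth paths, and is smooth as a map into $L^4(\mathbb P)$.

The function $\theta\mapsto\mathcal Q_\theta(A^2)$ is continuous, and it is negative at $\pm e_1$. We can therefore fix $n\in\mathbb N$ with
$$\int\theta_1^{4n}\mathcal Q_\theta(A^2)\,d\sigma(\theta)<0.\tag{12}$$
For a $4$-stationary field $Y$ that is smooth as a map into $L^4(\mathbb P)$, define
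$$V_\theta[Y]=\Big(1+\frac{\Delta}{4\lambda^2}\Big)^5\big(\lambda^{-n}\partial_\theta^nY\big)^2,\qquad\mathcal I(Y)=\int\mathcal Q_\theta(V_\theta[Y])\,d\sigma(\theta),$$
where $\partial_\theta=\theta\cdot\nabla$. The number $\mathcal I(Y)$ is a fixed linear combination of derivatives at the origin of the fourth moment function of $Y$.

*Step 1: $\mathcal I(Z)<0$ for large $\lambda$.* For $O\in O(d)$ we have $V_\theta[Y\circ O]=V_{O\theta}[Y]\circ O$ and $\mathcal Q_\theta(V\circ O)=\mathcal Q_{O\theta}(V)$. Hence $\mathcal I(Y\circ O)=\mathcal I(Y)$, and averaging over $\Theta$ gives $\mathcal I(Z)=\mathcal I(Z_0)$.

With $a=(i\theta_1+\lambda^{-1}\partial_\theta)^nA$, we have
$$\big(\lambda^{-n}\partial_\theta^nZ_0\big)^2=\tfrac12|a|^2+\tfrac12\operatorname{Re}\big(a^2e^{2i(\lambda x_1+\Phi)}\big).$$
For any smooth $f$,
$$\Big(1+\frac\Delta{4\lambda^2}\Big)\big(fe^{2i\lambda x_1}\big)=\frac{e^{2i\lambda x_1}}\lambda\Big(i\partial_1+\frac\Delta{4\lambda}\Big)f .$$
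Five applications of this operator gain a factor $\lambda^{-5}$ on the oscillating term, while four derivatives lose at most $\lambda^4$. So, as $\lambda\to\infty$, the derivatives of order at most four of $V_\theta[Z_0]$ at the origin converge to those of $\frac12\theta_1^{2n}A^2$. The convergence is in $L^2(\mathbb P)$ and is uniform in $\theta$.

Since $p_\theta$ has degree eight, $\mathcal Q_\theta(V)$ is a linear combination of expected products of two such derivatives of $V$, with coefficients bounded in $\theta$. Hence $\mathcal I(Z_0)$ tends to one quarter of the integral in (12). Fix $\lambda$ with $\mathcal I(Z)<0$.

*Step 2: no extension exists.* Suppose that $\widetilde Z$ is $4$-stationary on $\mathbb R^d$ and agrees with $Z$ to order four on $B(r)$. The $L^4$ norm of a real linear combination of values of a field is determined by its fourth moments. So, for each $b\in\mathbb R^d$, the map $Z(x)\mapsto\widetilde Z(x+b)$, $x\in B(r)$, extends to a linear isometry between the closed spans in $L^4$.

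It follows that $\widetilde Z$ is smooth as a map from $\mathbb R^d$ into $L^4(\mathbb P)$. Each $V_\theta[\widetilde Z]$ is then defined on $\mathbb R^d$, and its second moments are smooth and translation invariant. By (10), $\mathcal I(\widetilde Z)\ge0$. But $\mathcal I(\widetilde Z)=\mathcal I(Z)<0$, because the fourth moments agree near the origin. ∎

## 5 Non-Gaussian Fields over Balls cross Time

Let $\mathbb T$ be $\mathbb R^{d'}$ or $\mathbb S^{d'}$, so that $d'=1$ gives linear or circular time. Call a field on $\mathbb B_d\times\mathbb T$ *strictly multiradial* if it is continuous in probability and its finite-dimensional laws are invariant, within the domain, under all maps $(x,t)\mapsto(\gamma x,\gamma't)$. Here $\gamma$ and $\gamma'$ are isometries of $\mathbb R^d$ and $\mathbb T$.

**Theorem 8.** *Let $d\ge2$ and $d'\ge1$. There are bounded, strictly multiradial fields $Z_3$ and $Z_4$ on $\mathbb B_d\times\mathbb T$ whose correlation functions are continuous, and integrable in the second variable, and which have the following properties for every $t\in\mathbb T$.*

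*(a) For no $R>1/2$ does a $3$-stationary field on $B(R)$ agree with $Z_3(\cdot,t)$ to order three on $\mathbb B_d$.*

*(b) For no $0<r\le1/2$ does a $4$-stationary field on $\mathbb R^d$ agree with $Z_4(\cdot,t)$ to order four on $B(r)$.*

*Proof.* Take a stationary isotropic Poisson hyperplane tessellation of $\mathbb R^{d'}$, or of $\mathbb R^{d'+1}$ if $\mathbb T$ is the sphere. Normalize it so that two points $s,t$ share a cell with probability $e^{-\|s-t\|}$. To each cell attach an independent copy of the field $Z$ of Theorem 4. Let $Z_3(\cdot,t)$ be the copy attached to the cell of $t$.

This field is bounded and strictly multiradial. Its covariance is $C(x-y)e^{-\|s-t\|}$, where $C$ is the covariance of $Z$. Each $Z_3(\cdot,t)$ has the law of $Z$, which gives (a). The same construction with the field of Theorem 7 gives (b). ∎

The correlation functions of $Z_3$ and $Z_4$ satisfy the hypotheses of Porcu et al. (2023), so they extend to $\mathbb R^d\times\mathbb T$. The higher moments fail to extend even at a single instant.

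We have proved Theorem 5 only in the purely spatial case. Whether moments up to order three always extend from $B(r)\times\mathbb T$, for $r<1/2$, is left open.
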